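# Sharp deterministic complexity constants for co-coercive variational inequality problems with linear equality and inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, the smallest worst-case KKT residual that a deterministic method can guarantee for linearly constrained co-coercive variational inequalities in unrestricted dimension. Suppose that $f$ is co-coercive with known modulus $\mu$, the constraint matrix has norm at most a known $L$, and a primal-dual solution lies within distance $D$ of the starting point. With $N$ values of $f$ and $M$ matrix-vector products, the optimal residual is
$$(1+o(1))\,D\max\{1/(\mu N),\,2L/M\}$$
as $N,M\to\infty$ with $\mu,L,D$ fixed. The lower bound on products holds for every adaptive ordering of the products, and it doubles the constant given by Nemirovsky's bound. A new method attains both terms at once, without slack variables or line search.

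**Keywords.** Variational inequality problems; Co-coercivity; Alternating direction method; Lower complexity bounds.

**AMS Subject Classification:** 90C33, 90C60, 47H05

## 1 Introduction

Let $\mathcal X\subset R^n$ be nonempty, closed and convex, let $A\in R^{m\times n}$ and $C\in R^{l\times n}$, and put
$$S=\{x\in\mathcal X \mid Ax=b,\ Cx\le d\}.$$
The problem VI$(f,S)$ asks for a point $x^*\in S$ with $(x-x^*)^\top f(x^*)\ge0$ for all $x\in S$. Capacitated traffic equilibria and spatial price equilibria have this form; see [1] for background. We consider functions $f$ that are available only through their values and are co-coercive on $\mathcal X$ with modulus $\mu>0$:
$$(x-x')^\top(f(x)-f(x'))\ge\mu\|f(x)-f(x')\|^2,\qquad\forall x,x'\in\mathcal X.$$

Zhang and Han [2] solved the equality constrained case by an alternating direction method. Sun [3] extended it to inequality constraints without slack variables or line search, and proved its convergence. These methods spend two resources: values of $f$, and products with the constraint matrices. We ask how much of each is needed, whether one can be traded for the other, and whether inequality constraints add to the cost.

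Residuals of order $1/k$ after $k$ iterations are known from anchored and inertial methods [4, 5, 6]. Without constraints, Park and Ryu [7] proved that the exact deterministic optimum after $N$ evaluations is $D/(\mu(N+1))$. Sliding methods separate the costs of different oracles up to constant factors, for other problem classes and accuracy criteria [8, 9].

For products, Nemirovsky's theorem [10], as applied by Yoon and Ryu [11], gives a residual of at least about $LD/k$ after $k$ calls to an oracle that returns $Ax$ and $A^\top y$ together. An alternating method feeds each product into the next, so $M$ products may correspond to $M$ calls, and the resulting bound is only about $LD/M$. The distinction matters, since treating the two blocks asymmetrically can improve optimal rates [12]. Chen et al. [13] recently found an exact minimax KKT residual for linear programs, but within the class of linear-span schemes built on the linearized ADMM map.

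Let $R(N,M)$ be the best worst-case KKT residual among all deterministic methods with $N$ evaluations and $M$ products, under the assumptions of Section 2. We prove that
$$D\max\Big\{\frac1{\mu(N+1)},\frac{2L}{M+6}\Big\}\ \le\ R(N,M)\ \le\ (1+o(1))\,D\max\Big\{\frac1{\mu N},\frac{2L}{M}\Big\},\tag{1}$$
where $\mu,L,D$ are fixed and $\min\{N,M\}\to\infty$ on the right. The first term of the lower bound is due to [7]. To our knowledge, the second term and the upper bound are new.

Thus, to leading order, a residual $\varepsilon$ costs $D/(\mu\varepsilon)$ evaluations and $2LD/\varepsilon$ products. Neither count can be reduced by making the other resource free. The lower bounds use only equality constraints and $\mathcal X=R^n$, so the inequality constraints and the set $\mathcal X$ add nothing to either leading term.

Section 2 gives the model and the tools we need. Section 3 presents the method and proves the upper bound. Section 4 constructs the worst-case examples, and Section 5 concludes.

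## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a nonempty closed convex set $K$, let $P_K$ be the projection and $\mathcal N_K$ the normal cone. The following facts are standard [1].

**Lemma 2.1.** For all $u,u'$,
$$\|P_K[u]-P_K[u']\|^2\le (P_K[u]-P_K[u'])^\top(u-u').\tag{2}$$
Hence $P_K$ and $2P_K-I$ are nonexpansive. For $u\in K$, we have $P_K[u+\nu]=u$ if and only if $\nu\in\mathcal N_K(u)$.

Collect the multipliers in $\lambda=(y,z)\in\mathcal Y=R^m\times R^l_+$, let $w=(x,\lambda)\in\mathcal W=\mathcal X\times\mathcal Y$, and define
$$B=\begin{pmatrix}A\\-C\end{pmatrix},\quad c=\begin{pmatrix}b\\-d\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)-B^\top\lambda\\Bx-c\end{pmatrix},\quad F=Q+\mathcal N_{\mathcal W}.$$
The primal-dual solutions are the zeros of $F$. The KKT residual is
$$\operatorname{res}(w)=\min\{\|r\|\mid r\in F(w)\}.$$
By Lemma 2.1, the residual $e(w,\beta)=w-P_{\mathcal W}[w-\beta Q(w)]$ of [3] satisfies $\|e(w,\beta)\|\le\beta\operatorname{res}(w)$. Equality holds when $\mathcal W$ is the whole space, as in our examples. So (1) also holds for $\|e(w,\beta)\|/\beta$, for every $\beta>0$.

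**Assumptions.** Positive numbers $\mu,L,D$ are fixed, and the dimensions are arbitrary.

- $f$ is co-coercive on $\mathcal X$ with modulus $\mu$.
- $\|B\|\le L$.
- The starting point $w^0\in\mathcal W$ satisfies $\|w^0-w^*\|\le D$ for some zero $w^*=(x^*,\lambda^*)$ of $F$.

A *method* is given $\mathcal X,\mathcal Y,c,w^0,\mu,L,D$. It may evaluate $f$ at points of $\mathcal X$, and it may multiply any vector by $B$ or by $B^\top$. Each multiplication counts as one product. The queries may depend on all earlier answers, and other computation is free. We define $R(N,M)$ as the infimum, over deterministic methods with at most $N$ evaluations and $M$ products, of the worst-case residual of the output.

We use the following theorem on Halpern's iteration.

**Lemma 2.2** (Lieder [4]). Let $T$ be a nonexpansive self-map of a Hilbert space with norm $|\cdot|$, and let $T\zeta^*=\zeta^*$. If $\zeta^{i+1}=\frac1{i+2}\zeta^0+\frac{i+1}{i+2}T\zeta^i$, then
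$$|\zeta^k-\zeta^*|\le|\zeta^0-\zeta^*|,\qquad|\zeta^k-T\zeta^k|\le\frac{2|\zeta^0-\zeta^*|}{k+1}.$$

Multiplying $f,B,c$ by $2\mu$ preserves the solutions and multiplies every term in (1) by $2\mu$. We therefore **assume $\mu=1/2$ until the end of Section 3**. Then $I-f$ is nonexpansive on $\mathcal X$, the map $Q$ is monotone and $(L+2)$-Lipschitz on $\mathcal W$, and
$$2r^\top(w-w^*)\ge\|f(x)-f(x^*)\|^2,\qquad\forall r\in F(w).\tag{3}$$

The next lemma computes an approximate proximal step by Tseng's method [14].

**Lemma 2.3.** Given any $\bar w$ and $\gamma\ge1$, one can compute $\hat w=(\hat x,\hat\lambda)$ and $r\in F(\hat w)$ such that, with $\bar D=\|\bar w-w^*\|$,
$$\|\hat w+\gamma r-\bar w\|\le\frac{\bar D}\gamma,\qquad\|r\|\le\frac{2\bar D}\gamma,\qquad\|f(\hat x)-f(x^*)\|\le\frac{2\bar D}{\sqrt\gamma}.\tag{4}$$
This takes $O(\gamma\log(2\gamma))$ evaluations and products, with a constant depending only on $L$.

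**Proof.** Put $Q_\gamma(u)=Q(u)+(u-\bar w)/\gamma$ and $\alpha=1/(2L+6)$. Since $Q_\gamma$ is strongly monotone and Lipschitz, $Q_\gamma+\mathcal N_{\mathcal W}$ has a unique zero $u^*$. We have $(\bar w-u^*)/\gamma\in F(u^*)$, so (3) gives $\|\bar w-u^*\|\le\bar D$.

Starting from $u=P_{\mathcal W}[\bar w]$, iterate
$$\tilde u=P_{\mathcal W}[u-\alpha Q_\gamma(u)],\qquad g=u-\tilde u-\alpha(Q_\gamma(u)-Q_\gamma(\tilde u)),\qquad u^+=P_{\mathcal W}[u-g].$$
Then $g/\alpha\in(Q_\gamma+\mathcal N_{\mathcal W})(\tilde u)$ and $\|u-\tilde u-g\|\le\frac12\|u-\tilde u\|$. Therefore
$$\begin{aligned}\|u^+-u^*\|^2&\le\|u-u^*\|^2-2g^\top(\tilde u-u^*)-\|u-\tilde u\|^2+\|u-\tilde u-g\|^2\\&\le\|u-u^*\|^2-\frac{2\alpha}\gamma\|\tilde u-u^*\|^2-\frac34\|u-\tilde u\|^2\\&\le(1-\alpha/\gamma)\|u-u^*\|^2.\end{aligned}$$
The second line also gives $\|g\|\le\frac32\|u-\tilde u\|\le2\|u-u^*\|$.

After $\lceil(2\gamma/\alpha)\log(2\gamma^2/\alpha)\rceil$ iterations, compute $\tilde u$ and $g$ once more, and return $\hat w=\tilde u$ and $r=g/\alpha-(\tilde u-\bar w)/\gamma$. Since $\hat w+\gamma r-\bar w=\gamma g/\alpha$, the first bound in (4) holds. The other two follow from (3), because
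$$\gamma^2\|r\|^2+\gamma\|f(\hat x)-f(x^*)\|^2\le\|\hat w+\gamma r-w^*\|^2\le4\bar D^2.$$
Q.E.D.

## 3 Algorithm and its complexity

Choose an integer $n_1\ge1$ and put
$$n_2=\lfloor Ln_1/2\rfloor+1,\qquad\tau=\frac{n_1}{2n_2},\qquad\theta=\frac{n_1}{n_1+1},\qquad\kappa=\frac{2n_1^2}{1-\theta}.$$
Then $\tau L<1$, so $\Omega=I-\tau^2BB^\top\succeq(1-\tau^2L^2)I$ is positive definite. In this section, the constants in $O(\cdot)$ depend only on $n_1$ and $L$.

The method works with triples $\zeta=(x,v,\lambda)$, where $v\in R^n$ estimates $f(x^*)$. We use the norm
$$|\zeta|^2=\|x\|^2+\kappa\|v\|^2+\|\lambda\|^2.$$
The pair $(x,v)$ is stored as an $n\times2$ matrix $\xi$. For a symmetric $2\times2$ matrix $G$, write $\|\xi\|_G^2=\operatorname{tr}(\xi G\xi^\top)$. Given $a,a_+\in R^2$ and $p^+\in R^n$, the *least-squares update* replaces $(G,\xi)$ by $(G^+,\xi^+)$, where
$$G'=G-\theta aa^\top,\qquad G^+=G'+\theta a_+a_+^\top,\qquad\xi^+=(\xi G'+\theta p^+a_+^\top)(G^+)^{-1}.\tag{5}$$

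**Algorithm 3.1.** One sweep $\zeta=(x,v,\lambda)\mapsto T\zeta$.

*Step 0.* Set $\xi=[x,v]$, $G=\operatorname{diag}(1,\kappa)$ and $q=\tau B^\top\lambda$.

*Step 1.* Make $n_1$ passes of the following. Set $a=(1,0)^\top$, $a_+=(1,-1)^\top$, $p=\xi a$ and
$$p^+=P_{\mathcal X}[p]-f(P_{\mathcal X}[p]).$$
Then apply (5).

*Step 2.* Make $n_2$ passes of the following. Set $a=(1,-\tau)^\top$, $a_+=(1,\tau)^\top$, $p=\xi a$ and
$$\begin{aligned}x_1&=P_{\mathcal X}[p+q],\\\tilde\lambda&=P_{\mathcal Y}\big[\lambda-\tau\big(B(x_1-q+\tau B^\top\lambda)-c\big)\big],\\x_2&=P_{\mathcal X}[p-q+2\tau B^\top\tilde\lambda],\\p^+&=x_1+x_2-p,\qquad q^+=x_1-x_2-q+2\tau B^\top\tilde\lambda,\qquad\lambda^+=2\tilde\lambda-\lambda.\end{aligned}$$
Replace $(q,\lambda)$ by $(1-\theta)(q,\lambda)+\theta(q^+,\lambda^+)$, and apply (5).

*Step 3.* Return the two columns of $\xi$ and the multiplier $\lambda+\tau B(q-\tau B^\top\lambda)$.

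The vector $B^\top\lambda$ can be maintained by linear combinations. A sweep therefore costs $n_1$ evaluations and $2n_2+2\le Ln_1+4$ products.

**Algorithm 3.2.** The complete method.

*Step 0.* Choose an integer $k\ge2$ and set $\gamma=k^{4/5}$.

*Step 1.* Apply Lemma 2.3 with $\bar w=w^0$, and set $\zeta^0=(x^0,f(\hat x),\lambda^0)$.

*Step 2.* For $i=0,\dots,k-1$, set $\zeta^{i+1}=\frac1{i+2}\zeta^0+\frac{i+1}{i+2}T\zeta^i$.

*Step 3.* Write $\zeta^k=(x^k,v^k,\lambda^k)$. Apply Lemma 2.3 with $\bar w=(x^k,\lambda^k)$, and output the resulting $\hat w$.

**Remark 3.1.** The metric $\Omega$, and the pattern of two primal projections around one dual projection, appear in the primal-dual fixed point method [15]. The use of $[\tau B,\Omega^{1/2}]$ below follows [16]. The update (5) is a recursive least-squares step. Its role here is to combine almost full-length steps of the two kinds, in any proportion, into one nonexpansive map.

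We first check that the sweep is well defined.

**Lemma 3.1.** All matrices $G'$ and $G^+$ in a sweep are positive definite and depend only on $n_1$ and $L$. The final $G$ is $\operatorname{diag}(1,\kappa+\theta n_1)$.

**Proof.** The entry $G_{11}$ stays equal to $1$. A pass of Step 1 lowers $G_{12}$ by $\theta$ and raises $G_{22}$ by $\theta$. A pass of Step 2 raises $G_{12}$ by $2\theta\tau$ and preserves $G_{22}$. Since $2\tau n_2=n_1$, the final matrix is as stated.

In every pass, $G'_{11}=1-\theta$, $|G'_{12}|\le n_1$ and $G'_{22}\ge\kappa-\tau^2$. As $\tau\le n_1/2$, we get $\det G'\ge2n_1^2-n_1^2/4-n_1^2>0$. Finally, $G^+\succeq G'$. Q.E.D.

For a vector $r=(r_x,r_\lambda)$, let $T_r$ be the sweep for the shifted operator $Q-r$, whose data are $f-r_x$ and $c+r_\lambda$. We compare the run of $T$ from $\zeta$ with the run of $T_r$ from $\zeta'$. The prefix $\Delta$ denotes a quantity of the first run minus the same quantity of the second. Put
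$$\|\lambda\|_\Omega^2=\lambda^\top\Omega\lambda,\qquad H(q,\lambda)=\|q\|^2+\|\lambda\|_\Omega^2.$$

**Lemma 3.2.** Each pass of Step 1 of Algorithm 3.1 satisfies
$$\|\Delta p^+\|^2\le\|\Delta p\|^2-2r_x^\top\Delta p^+.\tag{6}$$
Each pass of Step 2 satisfies
$$\|\Delta p^+\|^2+H(\Delta q^+,\Delta\lambda^+)\le\|\Delta p\|^2+H(\Delta q,\Delta\lambda)-4\tau r_\lambda^\top\Delta\tilde\lambda.\tag{7}$$

**Proof.** The map $(I-f)\circ P_{\mathcal X}$ is nonexpansive. Hence $\|\Delta p^++r_x\|\le\|\Delta p\|$, which gives (6).

For (7), define
$$J(p,q)=\big(P_{\mathcal X}[p+q]-q,\ P_{\mathcal X}[p+q]-p\big).$$
This map preserves $p-q$ and applies $2P_{\mathcal X}-I$ to $p+q$, so it is nonexpansive on $R^n\times R^n$. A pass of Step 2 is the composition
$$\begin{gathered}(p_1,q_1)=J(p,q),\qquad\tilde\lambda=P_{\mathcal Y}[\Omega\lambda-\tau(Bp_1-c)],\\p_2=p_1+2\tau B^\top\tilde\lambda,\qquad(p^+,-q^+)=J(p_2,-q_1).\end{gathered}$$
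Expanding the squares and using $\Omega+\tau^2BB^\top=I$, we find
$$\|\Delta p_2\|^2+\|\Delta\lambda^+\|_\Omega^2-\|\Delta p_1\|^2-\|\Delta\lambda\|_\Omega^2=4\Delta\tilde\lambda^\top(\Delta\tilde\lambda-\Omega\Delta\lambda+\tau B\Delta p_1).$$
The two arguments of $P_{\mathcal Y}$ differ by $\Omega\Delta\lambda-\tau B\Delta p_1-\tau r_\lambda$. By (2), the right side is at most $-4\tau r_\lambda^\top\Delta\tilde\lambda$. Adding the inequalities for the two applications of $J$ proves (7). Q.E.D.

Let $\pi(\zeta)$ be the pair formed by the mean of $p^+$ over Step 1 and the mean of $\tilde\lambda$ over Step 2. Define $\pi_r(\zeta')$ in the same way for the second run. Let $\Sigma\ge0$ be the sum of the following terms:

- $\|\Delta\xi^+-\Delta\xi\|_{G'}^2+\theta\|\Delta p^+-\Delta\xi^+a_+\|^2$, for every pass;
- $4\theta(1-\theta)\|\Delta\tilde\lambda-\Delta\lambda\|_\Omega^2$, for every pass of Step 2;
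- $\theta n_1\|\Delta v_{\rm out}\|^2$, where $v_{\rm out}$ is the second column of the final $\xi$.

**Lemma 3.3.** For all $\zeta,\zeta'$ and $r$,
$$|T\zeta-T_r\zeta'|^2\le|\zeta-\zeta'|^2-2\theta n_1\,r^\top\big(\pi(\zeta)-\pi_r(\zeta')\big)-\Sigma.\tag{8}$$
In particular, $T$ is nonexpansive.

**Proof.** By (5), the matrix $\Delta\xi^+$ minimizes the quadratic function
$$Z\mapsto\|\Delta\xi-Z\|_{G'}^2+\theta\|\Delta p^+-Za_+\|^2.$$
The value at $Z=0$ exceeds the minimum by $\|\Delta\xi^+\|_{G^+}^2$. Since $\|\Delta\xi\|_{G'}^2=\|\Delta\xi\|_G^2-\theta\|\Delta p\|^2$, this gives
$$\begin{aligned}\|\Delta\xi^+\|_{G^+}^2={}&\|\Delta\xi\|_G^2+\theta\big(\|\Delta p^+\|^2-\|\Delta p\|^2\big)\\&-\|\Delta\xi^+-\Delta\xi\|_{G'}^2-\theta\|\Delta p^+-\Delta\xi^+a_+\|^2.\end{aligned}\tag{9}$$
For $s=(\Delta q,\Delta\lambda)$ and $s^+=(\Delta q^+,\Delta\lambda^+)$, we also have
$$H((1-\theta)s+\theta s^+)=H(s)+\theta\big(H(s^+)-H(s)\big)-\theta(1-\theta)H(s^+-s),\tag{10}$$
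and $H(s^+-s)\ge4\|\Delta\tilde\lambda-\Delta\lambda\|_\Omega^2$.

Consider $V=\|\Delta\xi\|_G^2+H(\Delta q,\Delta\lambda)$. After Step 0 it equals $|\zeta-\zeta'|^2$. By (6), (7), (9) and (10), the change of $V$ in a pass, plus that pass's terms of $\Sigma$, is at most $-2\theta r_x^\top\Delta p^+$ in Step 1 and at most $-4\theta\tau r_\lambda^\top\Delta\tilde\lambda$ in Step 2. Since $2\tau n_2=n_1$, these bounds add up to $-2\theta n_1r^\top(\pi(\zeta)-\pi_r(\zeta'))$.

The multiplier returned in Step 3 is $\tau Bq+\Omega\lambda$. The matrix $[\tau B,\Omega^{1/2}]$ has orthonormal rows, so
$$\|\tau B\Delta q+\Omega\Delta\lambda\|^2\le H(\Delta q,\Delta\lambda).$$
By Lemma 3.1, the final value of $V$ is therefore at least $|T\zeta-T_r\zeta'|^2+\theta n_1\|\Delta v_{\rm out}\|^2$. This proves (8). Taking $r=0$ gives the last assertion. Q.E.D.

**Lemma 3.4.** Let $r\in F(x,\lambda)$, $v=f(x)-r_x$ and $\zeta'=(x,v,\lambda)$. In the run of $T_r$ from $\zeta'$, the variables $\xi,q,\lambda$ are constant, and $p^+=\xi a_+$ and $\tilde\lambda=\lambda$ throughout. Hence $T_r\zeta'=\zeta'$ and $\pi_r(\zeta')=(x-v,\lambda)$.

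**Proof.** The update (5) leaves $\xi$ unchanged whenever $p^+=\xi a_+$. In Step 1 we have $p=x$ and $p^+=x-v$, as required.

The hypothesis says that $B^\top\lambda-v\in\mathcal N_{\mathcal X}(x)$ and $c+r_\lambda-Bx\in\mathcal N_{\mathcal Y}(\lambda)$. In Step 2 we have $p=x-\tau v$ and $q=\tau B^\top\lambda$, so Lemma 2.1 gives in turn $x_1=x$, $\tilde\lambda=\lambda$ and $x_2=x$. Thus $p^+=x+\tau v$, $q^+=q$ and $\lambda^+=\lambda$. Step 3 returns $\zeta'$. Q.E.D.

In particular, $\zeta^*=(x^*,f(x^*),\lambda^*)$ is a fixed point of $T$.

**Lemma 3.5.** Let $\zeta=(x,v,\lambda)$ and $\sigma^2=|\zeta-\zeta^*|\,|\zeta-T\zeta|$ with $\sigma\ge0$. Then
$$\|v-f(x^*)\|=O(\sigma),\qquad\|\pi(\zeta)-(x-f(x^*),\lambda)\|=O(\sigma).$$

**Proof.** Inequality (8) with $r=0$ and $\zeta'=\zeta^*$ gives
$$\Sigma\le|\zeta-\zeta^*|^2-|T\zeta-\zeta^*|^2\le2\sigma^2.$$
The second run is stationary by Lemma 3.4. The eigenvalues of $\Omega$ and of every $G'$ are bounded below by a positive number depending only on $n_1$ and $L$. Hence, in the first run, all the quantities
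$$\xi^+-\xi,\qquad p^+-\xi^+a_+,\qquad\tilde\lambda-\lambda,\qquad v_{\rm out}-f(x^*)$$
have norm $O(\sigma)$.

There are $n_1+n_2$ passes, and a pass of Step 2 changes the multiplier by $2\theta(\tilde\lambda-\lambda)$. So $\xi$ and the multiplier stay within $O(\sigma)$ of their initial values. This gives the first claim. It also shows that each $p^+$ in Step 1 is within $O(\sigma)$ of $x-v$, and that each $\tilde\lambda$ is within $O(\sigma)$ of the initial $\lambda$. The second claim follows. Q.E.D.

We can now bound the residual of the output.

**Theorem 3.1.** Under the Assumptions with $\mu=1/2$, the output of Algorithm 3.2 satisfies
$$\operatorname{res}(\hat w)\le\frac{2D}{\theta n_1k}+O(Dk^{-6/5}).$$
The algorithm uses at most $n_1k+O(k^{4/5}\log k)$ evaluations and $(Ln_1+4)k+O(k^{4/5}\log k)$ products.

**Proof.** The counts follow from Lemma 2.3 and the cost of a sweep.

By (4), $|\zeta^0-\zeta^*|^2\le D^2(1+4\kappa/\gamma)$. Write $\zeta=\zeta^k$ and $\rho=|\zeta-T\zeta|/(\theta n_1)$. Lemma 2.2 gives
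$$|\zeta-\zeta^*|=O(D),\qquad\rho\le\frac{2D}{\theta n_1k}+O\Big(\frac D{k\gamma}\Big).\tag{11}$$
Thus Lemma 3.5 applies with $\sigma=O(D/\sqrt k)=O(D/\sqrt\gamma)$.

Let $\hat w$ and $r\in F(\hat w)$ be produced in Step 3 of Algorithm 3.2, and put $\zeta'=(\hat x,f(\hat x)-r_x,\hat\lambda)$. By (4) and (11),
$$\|\bar w-\hat w-\gamma r\|=O(D/\gamma),\qquad\|f(\hat x)-r_x-f(x^*)\|=O(D/\sqrt\gamma).$$
Combining these estimates with Lemmas 3.4 and 3.5, we find a positive $\eta=O(D\gamma^{-3/2})$ such that
$$\|\pi(\zeta)-\pi_r(\zeta')-\gamma r\|\le\gamma\eta,\qquad|\zeta-\zeta'|\le\gamma(\|r\|+\eta).$$
Since $T_r\zeta'=\zeta'$, inequality (8) yields
$$2\theta n_1\,r^\top\big(\pi(\zeta)-\pi_r(\zeta')\big)\le|\zeta-\zeta'|^2-|T\zeta-\zeta'|^2\le2|\zeta-T\zeta|\,|\zeta-\zeta'|.$$
Dividing by $2\theta n_1\gamma$, we obtain
$$\|r\|(\|r\|-\eta)\le\rho(\|r\|+\eta).$$
The left side is at least $(\|r\|-2\eta)(\|r\|+\eta)$, so $\|r\|\le\rho+2\eta$. The theorem follows from (11) and $\gamma^{-3/2}=k^{-6/5}$. Q.E.D.

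## 4 Worst-case examples

Here $\mu>0$ is again arbitrary. Both examples use a resisting oracle in the sense of Nemirovsky and Yudin [17].

**Example 4.1** (products). Take $\mathcal X=R^n$, no inequality constraints, and a constant function $f$. The KKT conditions are then the two linear systems $Ax=b$ and $A^\top y=f$. A method may divide its products between them adaptively, and one query may mix vectors from both. The construction below handles this by extending the matrix in whichever direction the method probes.

**Theorem 4.1.** Let $n=m=2M+6$ and $w^0=0$. There are a constant function $f$ and a vector $b$ with the following property. For every deterministic method that makes at most $M$ products, there is a matrix $A$ with $\|A\|\le L$ such that the problem has a solution with $\|w^*\|\le D$ and the output $\hat w$ satisfies
$$\operatorname{res}(\hat w)\ge\frac{2LD}{M+6}.$$

**Proof.** Write $R^{n+m}=X\oplus Y$ for the primal and dual coordinate subspaces. Fix unit vectors $g_1\in X$ and $g_2\in Y$, and put $g=g_1+g_2$ and $t=D\sqrt{2/(M+6)}$. We shall construct a matrix $U$ with $\|U\|\le1$, $UX\subset Y$ and $UY\subset X$. The problem is then defined by
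$$\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix}=\frac L2(U-U^\top),\qquad Q(w)=\frac L2\big((U-U^\top)w+tg\big).$$
Thus $\|A\|\le L$, while $f\equiv Ltg_1/2$ and $b=-Ltg_2/2$ are fixed in advance. A product amounts to asking for $(U-U^\top)v$ with $v\in X\cup Y$.

*Moves.* Start with $U=0$ and $\phi_j=\psi_j=g_j$ for $j=1,2$. At every stage, let $E=\operatorname{span}\{\phi_1,\phi_2\}$.

Let $u\in E$ be a unit vector lying in $X$ or in $Y$. To *move along $u$*, choose a unit vector $u'$ in the other of these two subspaces. We require $u'$ to be orthogonal to $g_1$, $g_2$, all earlier vectors $u'$, and every vector submitted by the method so far. With $c_j=u^\top\phi_j$, set
$$U\leftarrow U+u'u^\top,\qquad\psi_j\leftarrow\psi_j+c_ju',\qquad\phi_j\leftarrow\phi_j+c_j(u'-u).$$
There will be at most $M+4$ moves and $M+1$ submitted vectors, including the output. So $u'$ must satisfy at most $2M+5$ nontrivial linear conditions, and it exists.

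Before a move, $E$, the $\psi_j$, and the ranges of $U$ and $U^\top$ lie in the span of $g_1,g_2$ and the earlier vectors $u'$. The new $u'$ is therefore orthogonal to all of them. The move maps $E$ isometrically onto $(E\cap u^\perp)\oplus\operatorname{span}\{u'\}$. It follows that $\phi_1,\phi_2$ stay orthonormal and that $E=(E\cap X)\oplus(E\cap Y)$ at all times. The successive vectors $u$ are orthonormal, and so are the successive vectors $u'$. Hence $\|U\|\le1$.

The following identities hold at the start and are preserved by every move:
$$P_E\psi_j=\phi_j,\qquad g_j^\top\psi_j=1,\qquad U\psi_j=\psi_j-g_j,\qquad U^\top\psi_j=\psi_j-\phi_j.\tag{12}$$
The first two follow from the description of the new $E$ and the choice of $u'$. For the last two, note that $u^\top\psi_j=c_j$, so that
$$\begin{aligned}(U+u'u^\top)(\psi_j+c_ju')&=(\psi_j+c_ju')-g_j,\\(U^\top+uu'^\top)(\psi_j+c_ju')&=(\psi_j+c_ju')-\big(\phi_j+c_j(u'-u)\big).\end{aligned}$$
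Moreover, $c_1^2+c_2^2=1$. Thus **every move increases $\|\psi_1\|^2+\|\psi_2\|^2$ by exactly one**, whichever direction $u$ is used.

*Answers.* When the method submits $v\in X\cup Y$, the vector $P_Ev$ lies in the same subspace as $v$. If $P_Ev\neq0$, move along $P_Ev/\|P_Ev\|$. Then answer the query with the current $U$.

At this point $E$ is orthogonal to $v$, and it remains so. Both vectors $u,u'$ of every later move are therefore orthogonal to $v$. Hence the answer is also correct for the final $U$.

*Completion.* Treat the output $\hat w$ as a submitted vector. At most one further move places $E$ inside $X$ or inside $Y$. From then on, a move along $\phi_j$ replaces $\phi_j$ by the new vector $u'$ and leaves the other basis vector unchanged. Move one basis vector once and the other twice, so that $\phi_1\in Y$ and $\phi_2\in X$. Now $\phi=\phi_1+\phi_2$ is orthogonal to $\hat w$, and
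$$\|\psi_1\|^2+\|\psi_2\|^2\le M+6.$$

*The residual.* Put
$$h=P_X\psi_1+P_Y\psi_2,\qquad s=P_Y\psi_1+P_X\psi_2.$$
Splitting (12) into its $X$ and $Y$ components gives
$$Uh=s,\qquad U^\top s=h,\qquad Us=h-g,\qquad U^\top h=s-\phi,\qquad h^\top g=2.$$
Since $\|U\|\le1$, the first two identities imply $\|h\|=\|s\|$. Also $\|h\|^2+\|s\|^2=\|\psi_1\|^2+\|\psi_2\|^2$, so both norms are at most $\sqrt{(M+6)/2}$.

We have $(U-U^\top)s=-g$, so $w^*=ts$ is a solution with $\|w^*\|\le D$. We also have $(U-U^\top)h=\phi$, so
$$h^\top Q(\hat w)=\frac L2\big(-\phi^\top\hat w+2t\big)=Lt.$$
Consequently $\operatorname{res}(\hat w)=\|Q(\hat w)\|\ge Lt/\|h\|\ge2LD/(M+6)$. Q.E.D.

**Example 4.2** (evaluations; Park and Ryu [7]). We recall their construction for completeness. Take $\mathcal X=R^{2N+2}$, no constraints, $x^0=0$ and $t=D/\sqrt{N+1}$. Let
$$f(x)=\frac{x-Ux-2tu_1}{2\mu},\qquad U=\sum_{i=1}^Nu_{i+1}u_i^\top-u_1u_{N+1}^\top.$$
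The $u_i$ are orthonormal, and $u_i$ is chosen orthogonal to the first $i$ queries, with the output counted as query $N+1$. This is consistent, because the $i$th answer involves only $u_1,\dots,u_i$.

Since $\|U\|\le1$, the function $f$ is co-coercive with modulus $\mu$. For $h=\sum_iu_i$, the point $th$ is a solution of norm $D$. The output $\hat x$ satisfies $h^\top f(\hat x)=-t/\mu$, so $\|f(\hat x)\|\ge D/(\mu(N+1))$.

**Theorem 4.2.** Under the Assumptions, the lower bound in (1) holds for all $N,M\ge0$. For fixed $\mu,L,D$,
$$\lim_{\min\{N,M\}\to\infty}\ \frac{R(N,M)}{D\max\{1/(\mu N),\,2L/M\}}=1.$$
The same statements hold for the subclass with $\mathcal X=R^n$ and no inequality constraints.

**Proof.** Theorem 4.1 and Example 4.2 give the lower bound, and both examples belong to the subclass.

For the upper bound, normalize $\mu=1/2$ and put $\nu=\min\{N,M/L\}$. The denominator is then $2D/\nu$. Fix $n_1$ and run Algorithm 3.2 with $k=\lfloor\nu/(n_1+5/L)\rfloor$. By Theorem 3.1, for large $\nu$ it uses at most $\nu\le N$ evaluations and at most $L\nu\le M$ products. The same theorem shows that the upper limit of the ratio is at most
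$$\Big(1+\frac1{n_1}\Big)\Big(1+\frac5{Ln_1}\Big).$$
Letting $n_1\to\infty$ proves the claim. Q.E.D.

**Remark 4.1.** The standard rotation example shows how far the method of [3] is from this limit. Take $\mathcal X=R^2$, no constraints and $\|x^0\|=D$. Each half-step of that method is then $x\leftarrow x-tf(x)$ with $0<t<2\mu$. Let $f=(I-U)/(2\mu)$, where $U$ is the rotation through $2\varphi$ and $\sin\varphi=(N+1)^{-1/2}$. Each half-step multiplies $\|x\|$ by at least $\cos\varphi$. After $N$ half-steps, for any admissible parameters, the residual is at least
$$\frac D\mu\sin\varphi\,\cos^N\varphi\ge\frac{D}{\mu\sqrt{\mathrm e\,(N+1)}}.$$

## 5 Conclusions

For deterministic methods in unrestricted dimension, a KKT residual $\varepsilon$ costs $(1+o(1))D/(\mu\varepsilon)$ evaluations and $(1+o(1))\,2LD/\varepsilon$ products as $\varepsilon\to0$ with $\mu,L,D$ fixed. Each count is necessary, and one method attains both. In this sense, the passage from the equality constrained problems of [2] to the problems of [3] has no cost.

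The upper bound is asymptotic, and its lower-order terms may be large. The method also needs a bound on the norm of the whole constraint matrix, whereas [3] needs only $\|C\|$. We have not determined the exact value of $R(N,M)$ for finite budgets, nor the optimal constants for randomized methods.
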